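# Convolutional Phase Retrieval with General Random Kernels via a Sharp Uniform Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a random convolution matrix are overlapping windows of one sequence. We determine how long this sequence must be for the windows to act like independent samples. Let the kernel have $m$ i.i.d. centered entries from any fixed law of finite, nonzero variance, and let the input length $n\le m$ tend to infinity. We prove that the 2-Wasserstein distance between the empirical and population distributions of the output, maximized over all unit-norm inputs, tends to zero in mean square **if and only if** $m/(n\log n)\to\infty$. The same holds jointly for any fixed number of inputs.

This characterizes the centered, finite-variance i.i.d. kernels that permit convolutional phase retrieval. If the law lies on a line or has constant modulus, some signals are indistinguishable for every $m$. For every other law, including 16-QAM and heavy-tailed laws, $O(n\log n)$ magnitudes stably determine all $x\in\mathbb C^n$ with probability arbitrarily close to one, and an FFT-based method recovers them at a linear rate. The constants depend on the law and the failure probability. The order $n\log n$ is necessary for a bounded condition number. For Gaussian kernels, the unweighted amplitude loss has no spurious local minima at this sample size.

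## 1 Introduction

Let $a\in\mathbb C^m$ be a known kernel and $x\in\mathbb C^n$ an unknown signal. *Convolutional phase retrieval* asks for $x$, up to a global phase, given

$$y=|a\circledast x|=|Ax|,\qquad (Ax)_k=\sum_{t=0}^{n-1}a_{k-t}x_t,\quad k\in\mathbb Z_m. \tag{1.1}$$

Qu, Zhang, Eldar and Wright [1] studied this model, motivated by channel estimation and noncoherent communication. For a Gaussian kernel and a fixed signal, they proved that a weighted gradient method succeeds from $(\|C_x\|^2/\|x\|^2)\,n\operatorname{polylog}n$ samples. Here $C_x$ is the circulant matrix generated by $x$, and the prefactor can be as large as $n$. They asked for a tighter sample complexity, a global analysis of the landscape, and probability tools that work uniformly over the sphere.

Their applications raise a further issue. A pilot sequence is usually drawn from a finite constellation. Gaussian decoupling is then unavailable, and the Fourier coefficients of the kernel are dependent.

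One question lies behind all of these. Each row of $A$ has i.i.d. entries, so every population quantity is the same as for independent measurements. How many rows are needed before *nonlinear* empirical averages approach these quantities for *all* signals? We answer as follows.

> For every centered i.i.d. kernel of finite variance, $Cn\log n$ rows reproduce all fixed-dimensional marginals of the row distribution to any fixed accuracy. The order $n\log n$ is optimal for every nonzero such law.

Thus an argument for independent rows transfers to convolutions whenever it uses only these marginals, to constant accuracy. Our phase retrieval theorems are obtained in this way.

### 1.1 Comparison with literature

**Earlier work on phase retrieval.** Independent Gaussian measurements admit convex recovery [3], local nonconvex recovery [4, 6, 7] and benign landscapes [5]. Global analysis of structured measurements at small sample sizes is listed as open in [2].

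For independent subgaussian entries, Krahmer and Liu [8] and Krahmer and Stöger [9] identified the ambiguities that also appear below, and Gao, Liu and Wang [10] corrected the spectral initialization for non-Gaussian moments. Our loss and its local analysis follow Duchi and Ruan [11] and Davis, Drusvyatskiy and Paquette [12].

For coded diffraction patterns, recent work gives the optimal sampling rate of PhaseLift [13], as well as stability from $O(\log n)$ masks and benign overparameterized landscapes [14]. That model has independent mask entries. The corresponding mask in (1.1) is the Fourier transform of $a$, which lacks this property in general.

**Structured random matrices.** Krahmer, Mendelson and Rauhut [15] control quadratic averages of subgaussian convolutions. Adamczak [20] treats the norm of square Toeplitz matrices under finite variance. Dirksen, Jung and Rauhut [16] control $\ell_1$ averages for randomly subsampled Gaussian convolutions, at sparsity below the square root of the kernel length. The nonlinear embeddings of [17] use several layers of randomness. For independent rows, uniform Wasserstein approximation of marginals is studied by Bartl and Mendelson [19].

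The closest work is that of Cherapanamjeri and Nelson [18]. They prove uniform concentration of Lipschitz averages for stacked Hadamard transforms with Gaussian diagonals, using $O(n\log^5n)$ rows at constant accuracy. We take from them the idea of sorting coefficients by size and adding one scale at a time. They condition on the earlier scales, which requires independence, and then add the errors, which costs logarithms. We replace both steps. Their dependence on the accuracy is much better than ours.

### 1.2 Notations and organization

Throughout, $m\ge n\ge2$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\operatorname{dist}(z,x)=\min_\phi\|z-e^{\mathrm i\phi}x\|$. For a sequence $w$ indexed by $\mathbb Z_m$, put

$$\operatorname{av}(w)=\frac1m\sum_kw_k,\qquad \|w\|_m^2=\frac1m\sum_k\|w_k\|^2,$$

with inner product $\langle\cdot,\cdot\rangle_m$. Scalar functions act entrywise, and $\odot$ is the entrywise product. We set $\operatorname{ph}(u)=u/|u|$ and $\operatorname{ph}(0)=1$. The distance $W_2$ between two laws is the least $L^2$ distance between random vectors having those laws. Constants $c,C>0$ may change between lines and never depend on $m$ or $n$.

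Section 2 gives the algorithm. Section 3 states the results and explains the argument. Section 4 discusses open problems, and Section 5 contains the proofs. Standard tools are collected in Appendix A.

## 2 Nonconvex Optimization via Subgradient Descent

In this section the $a_k$ are i.i.d., with $\mathbb Ea_0=0$ and $\mathbb E|a_0|^2=1$. Their law is known and is not supported on a line in $\mathbb C$.

### 2.1 Minimization of a nonsmooth objective

We use the loss and subgradient

$$F(z)=\frac1m\big\||Az|^2-y^2\big\|_1,\qquad \partial F(z)=\frac2mA^*\big[\operatorname{sign}(|Az|^2-y^2)\odot Az\big],$$

together with Polyak's step

$$z^{(r+1)}=z^{(r)}-\frac{F(z^{(r)})}{\|\partial F(z^{(r)})\|^2}\,\partial F(z^{(r)}). \tag{2.1}$$

The iterate stays fixed if the subgradient vanishes.

### 2.2 Initialization via a corrected spectral method

The functions $1,a_0,\bar a_0$ are linearly independent in $L^1$. By duality, there is a bounded function $g:\mathbb C\to\mathbb C$ with

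$$\mathbb Eg(a_0)=0,\qquad \mathbb E\,\bar a_0g(a_0)=1,\qquad \mathbb E\,a_0g(a_0)=0. \tag{2.2}$$

If $|a_0|$ is not constant, there is likewise a bounded real function $h$ with

$$\mathbb Eh(a_0)=0,\qquad \mathbb E|a_0|^2h(a_0)=1. \tag{2.3}$$

If $|a_0|$ is constant, put $h=0$. On the 16-QAM constellation one can take $g(u)=u$ and $h(u)=(|u|^2-1)/\operatorname{Var}|a_0|^2$.

Let $G$ be the $m\times n$ convolution matrix of the kernel $(g(a_k))_k$, and put $\ell=h-|g|^2$.

**Algorithm 1 (initialization with threshold $\tau\ge1$).**

1. Set $\lambda=\|y\|_m$, and return $0$ if $\lambda=0$. Otherwise set $b_k=\min\{y_k^2/\lambda^2,\tau\}$.
2. Compute a unit leading eigenvector $\tilde z$ of
$$Y=\frac1mG^*\operatorname{diag}(b)G+\operatorname{diag}\Big(\frac1m\sum_kb_k\,\ell(a_{k-t})\Big)_{0\le t<n}.$$
3. Return $z^{(0)}=\lambda\tilde z$.

A step of (2.1) and a multiplication by $Y$ each cost $O(m\log m)$ operations. The proof shows that $Y$ has a constant spectral gap and that $\tilde z$ is needed only to constant accuracy, so the power method applies.

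## 3 Main Results and Sketch of Analysis

### 3.1 Main results

We allow vector-valued kernels, which include complex ones. Let $(\xi_k)_{k\in\mathbb Z_m}$ be i.i.d. in $\mathbb R^p$. A *filter* is a sequence $X=(X_0,\dots,X_{n-1})$ of real $d\times p$ matrices, with

$$\|X\|^2=\sum_t\|X_t\|_F^2,\qquad (X\circledast\xi)_k=\sum_tX_t\xi_{k-t}.$$

All $m$ outputs have the same law $\nu_X$. Let $\widehat\nu_X$ be their empirical distribution, and define

$$D=\sup_{\|X\|\le1}W_2(\widehat\nu_X,\nu_X).$$

**Theorem 3.1 (Uniform law of large numbers).** Fix $d\ge1$ and a centered law $\mu$ for $\xi_0$ with $0<\mathbb E\|\xi_0\|^2<\infty$.

(a) For every $\varepsilon>0$ there are $C,c>0$, depending only on $\mu,d,\varepsilon$, such that $m\ge Cn\log n$ implies $\mathbb ED^2\le\varepsilon^2$. If $\mu$ is Gaussian or has bounded support, then also $\mathbb P(D>\varepsilon)\le e^{-cm/n}$.

(b) There are $c>0$ and $n_0$, depending only on $\mu$, such that for $m\ge n\ge n_0$,
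$$(\mathbb ED^2)^{1/2}\ge c\min\Big\{1,\frac{n\log n}{m}\Big\}.$$

In particular, as $n\to\infty$, we have $\mathbb ED^2\to0$ if and only if $m/(n\log n)\to\infty$.

**Theorem 3.2 (Phase retrieval).** Let the $a_k$ be i.i.d. and centered, with $\mathbb E|a_0|^2=1$ and with a law not supported on a line. There are $\tau\ge1$ and $\kappa,\varrho\in(0,1)$, depending only on the law and the choice of $g,h$, with the following property. For each $\eta>0$ there is $C$, depending also on $\eta$, such that if $m\ge Cn\log n$, then with probability at least $1-\eta$:

(a) If $|a_0|$ is not constant, Algorithm 1 and (2.1) give, simultaneously for all $x\in\mathbb C^n$,
$$\operatorname{dist}(z^{(r)},x)\le(1-\varrho)^r\|x\|,\qquad r\ge0. \tag{3.1}$$
Moreover, for all $x,z\in\mathbb C^n$,
$$\kappa\operatorname{dist}(z,x)\le\big\||Az|-|Ax|\big\|_m\le2\operatorname{dist}(z,x). \tag{3.2}$$

(b) If $|a_0|$ is constant, (3.1) holds simultaneously for all $x$ with $\|x\|_\infty\le\kappa\|x\|$.

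If the law has bounded support, the failure probability is also at most $e^{-cm/n}$.

**Proposition 3.3 (Necessity).** Let the $a_k$ be i.i.d. and centered, with $\mathbb E|a_0|^2=1$.

(a) If their law lies on a line or has constant modulus, then for every $m$ two signals that differ by more than a global phase have the same measurements.

(b) There are $c>0$ and $n_0$, depending on the law, such that for $n\ge n_0$, with probability at least $c$, the ratio of the upper and lower Lipschitz constants of $x\mapsto|Ax|$ is at least $c\sqrt{n\log n/m}$.

The last theorem concerns the objective of [1] with its weights removed:

$$f(z)=\frac1{2m}\big\|y-|Az|\big\|^2,\qquad \nabla f(z)=\frac1mA^*\big[Az-y\odot\operatorname{ph}(Az)\big].$$

**Theorem 3.4 (Global geometry).** Let $a\sim\mathcal{CN}(0,I)$ and $t_0\in(0,1)$. There are $C,c>0$, depending only on $t_0$, such that if $m\ge Cn\log n$, the following hold for all $x\ne0$ with probability at least $1-e^{-cm/n}$.

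(a) If $0<\|z^{(0)}\|\le2\|x\|$ and $|x^*z^{(0)}|\ge t_0\|x\|\|z^{(0)}\|$, then the iteration $z^{(r+1)}=z^{(r)}-\nabla f(z^{(r)})$ satisfies $\operatorname{dist}(z^{(r)},x)\le C(0.8)^r\|x\|$.

(b) Every local minimizer of $f$ has the form $e^{\mathrm i\phi}x$.

**Remark.** None of the upper bounds involves $\|C_x\|$. Theorem 3.1 also applies outside phase retrieval. For example, together with Khintchine's inequality, it shows that one convolution with $O(n\log n)$ random signs embeds $\ell_2^n$ into $\ell_1^m$ with constant distortion, with high probability.

### 3.2 A sketch of the analysis

The main task is to control $\operatorname{av}(e^{\mathrm i\,x\circledast\xi})$ uniformly over scalar-output filters $x$, for a bounded kernel. Divide the frequencies into $Q\asymp n$ bands, each containing about $L=m/Q$ frequencies. Up to a small error, $x$ has one coefficient per band.

**One scale.** If $x$ is spread evenly over $s$ bands, its averages concentrate with exponent $sL$. There are about $e^{Cs\log Q}$ such filters, so $L\gtrsim\log Q$ suffices. A general filter mixes up to $\log Q$ scales. It has the poor concentration of its sparsest scale and the large entropy of its densest one.

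**Gaps replace independence.** Sort the bands by coefficient size. Discarding little energy, we split them into blocks such that the bands preceding a block are far fewer than the number over which that block is spread. The output of all earlier blocks then lies in a subspace of comparatively small dimension. We can afford a union bound over a net of *all its possible values*, so no conditioning is needed.

**Rounding removes the accumulated error.** A block of norm $\alpha_j$ contributes a first-order error $\delta\alpha_j$ and a higher-order error $\delta\alpha_j^2$. Only $\sum\alpha_j^2$ is bounded. Adding the first-order errors would therefore cost another logarithm in $m$.

We instead round each block's output to a net point at which the first-order error has the favorable sign, much as in the method of conditional expectations. This moves the output by $O(\delta\alpha_j)$. The moves lie in disjoint frequency bands, so their *squares* add. The total error is $O(\delta)$, whatever the number of scales.

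## 4 Discussion and Future Work

**Dependence on the accuracy.** The order in $n$ is sharp, but the constants are large. The gap construction is exponential in a power of the inverse accuracy, and we pass to $W_2$ by compactness. We do not know whether a polynomial dependence on $1/\varepsilon$ holds for bounded kernels.

**Fewer samples.** Our lower bounds concern uniform approximation and conditioning. They do not exclude exact noiseless recovery, or stable recovery of particular signals, with $m=O(n)$.

**Other landscapes.** Theorem 3.4 uses the Gaussian population loss. For a finite constellation, even the population loss depends on the individual coordinates of $x$, and we have not determined its geometry.

## 5 Proofs of Technical Results

Sections 5.1–5.4 prove Theorem 3.1(a). Section 5.5 proves the lower bounds. Sections 5.6 and 5.7 prove Theorems 3.2 and 3.4.

### 5.1 Frequency bands

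Let $Q\ge2$ be an integer with $L=m/Q\ge\max\{2,\log Q\}$. Represent frequencies by integers $\omega\in(-m/2,m/2]$, and let $\widehat\xi$ be the unitary Fourier transform of $\xi$.

Partition $[0,1/2]$ into consecutive intervals $\Theta_1,\dots,\Theta_Q$ of equal length. *Band* $q$ consists of the $\omega$ with $|\omega|/m\in\Theta_q$. It has at most $L+2\le2L$ elements. Let $P_q$ be the Fourier projection onto this band, which maps real sequences to real sequences. For a set $B$ of bands, let $V_B\subset\mathbb R^m$ be the range of $\sum_{q\in B}P_q$. Define

$$\Lambda=\Lambda(\xi)=Q\max_q\|P_q\xi\|_m^2.$$

**Lemma 5.1.** For centered i.i.d. $\xi_k$, we have $\mathbb E\Lambda\le C\,\mathbb E\|\xi_0\|^2$ with an absolute constant $C$.

*Proof.* Summing over coordinates and rescaling, we may assume that $p=1$ and $\mathbb E\xi_0^2=1$.

Pick $\theta_q\in\Theta_q$ and let $v^q=(e^{2\pi\mathrm i\theta_qt})_{0\le t<Q}$. The frequency response of $v^q$ has modulus at least $2Q/\pi$ on $\Theta_q$. Since $\xi$ is real, the nonnegative frequencies carry at least half the energy of each band. Hence
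$$\Lambda\le\frac5{mQ}\max_q\|v^q\circledast\xi\|^2.$$
By symmetrization, it suffices to prove $\mathbb E\max_q\|v^q\circledast(\epsilon\odot\xi)\|^2\le CQm$, where $\epsilon$ is a vector of independent random signs.

Partition $\mathbb Z_m$ into arcs $J$ with lengths between $Q$ and $2Q$. A window of length $Q$ meets at most two arcs, and an arc meets at most $3Q$ windows. Thus every sequence $w$ satisfies
$$\|v^q\circledast w\|^2\le6Q\sum_J\|w_J\|_1^2. \tag{5.1}$$

In each arc, delete the least number $N_J$ of entries of $\xi$ that leaves a sum of squares at most $12Q$. Write $\xi=\xi'+\xi''$, where $\xi''$ holds the deleted entries.

Suppose $N_J\ge r\ge1$, and put $t=12Q/r$. Either at least $r$ entries have $\xi_k^2>t$, or the entries with $\xi_k^2\le t$ have sum of squares greater than $rt$. In both cases
$$\sum_{k\in J}\min\{\xi_k^2/t,1\}\ge r.$$
The summands are independent, lie in $[0,1]$, and have total mean at most $r/6$. Chernoff's bound gives $\mathbb P(N_J\ge r)\le(e/6)^r$, so $\mathbb EN_J\le1$.

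Let $N_J^{(k)}$ be the same count with $\xi_k$ set to zero. It is independent of $\xi_k$, and $N_J^{(k)}\le N_J\le1+N_J^{(k)}$. Hence $\mathbb E[N_J\xi_k^2]\le2$. Since $\|\xi_J''\|_1^2\le N_J\|\xi_J\|^2$, inequality (5.1) gives
$$\mathbb E\max_q\|v^q\circledast(\epsilon\odot\xi'')\|^2\le12Qm.$$

Now condition on $\xi$. The function $\epsilon\mapsto\|v^q\circledast(\epsilon\odot\xi')\|$ is convex and has second moment $Q\|\xi'\|^2$. By (5.1) and Cauchy–Schwarz, it is $9Q$-Lipschitz. Lemma A.1 and a union bound give
$$\mathbb E_\epsilon\max_q\|v^q\circledast(\epsilon\odot\xi')\|^2\le C\big(Q\|\xi\|^2+Q^2\log Q\big).$$
Take expectations and use $Q\log Q\le m$. ∎

Next we define filters with one coefficient per band. Let $u=(u_q)_{q\le Q}$, where $u_q=(\beta_q,\gamma_q)\in\mathbb R^p\times\mathbb R^p$. Define $M_u\xi\in\mathbb R^m$ by
$$\widehat{M_u\xi}(\omega)=\sqrt Q\,\big(\beta_q+\mathrm i\operatorname{sgn}(\omega)\gamma_q\big)^\top\widehat\xi(\omega)\qquad\text{for $\omega$ in band $q$},$$
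where $\operatorname{sgn}$ is set to zero at $0$ and $m/2$.

The map $M_u$ commutes with shifts, so the entries of $M_u\xi$ are centered and identically distributed. If $u$ is supported on $B$, then $M_u\xi\in V_B$. Parseval's identity gives
$$\|M_u\xi\|_m^2\le Q\sum_q\|u_q\|^2\|P_q\xi\|_m^2\le\Lambda\|u\|^2. \tag{5.2}$$

**Lemma 5.2.** For each filter $x$ with $d=1$, there is a deterministic $u$ with $\|u\|\le\|x\|$ such that
$$\|x\circledast\xi-M_u\xi\|_m\le\frac{\pi n}Q\sqrt\Lambda\,\|x\|.$$

*Proof.* Let $\chi(\theta)=\sum_tx_te^{-2\pi\mathrm i\theta t}$. Since $x$ is real,
$$\int_0^{1/2}\|\chi\|^2=\tfrac12\|x\|^2,\qquad \int_0^{1/2}\|\chi'\|^2\le2\pi^2n^2\|x\|^2.$$
Let $\sqrt Q(\beta_q+\mathrm i\gamma_q)^\top$ be a value of $\chi$ of least norm on the closure of $\Theta_q$. Then $\|u\|\le\|x\|$.

The oscillation $o_q$ of $\chi$ on this interval satisfies $o_q^2\le(2Q)^{-1}\int_{\Theta_q}\|\chi'\|^2$. The squared error is therefore at most $\sum_qo_q^2\Lambda/Q\le(\pi n/Q)^2\Lambda\|x\|^2$. ∎

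Taking $Q=n$, using (5.2) and summing over the output coordinates, we obtain for every filter
$$\|X\circledast\xi\|_m\le5\sqrt\Lambda\,\|X\|. \tag{5.3}$$

### 5.2 Concentration for one block

In this subsection and the next, assume $\|\xi_0\|\le1$.

The function $\sqrt Q\|P_q\xi\|_m$ is convex and $L^{-1/2}$-Lipschitz, and its second moment is at most $2$. By (5.2) and Lemma A.1,
$$\mathbb E\|M_u\xi\|_m^2\le2\|u\|^2,\qquad \mathbb P\big(\sqrt\Lambda>\sqrt2+t\big)\le CQe^{-cLt^2}. \tag{5.4}$$

For $S,w\in\mathbb R^m$, define the remainder
$$\mathcal R_S(w)=\operatorname{av}\big(e^{\mathrm iS}\odot(e^{\mathrm iw}-1-\mathrm iw)\big).$$
Since $|e^{\mathrm it}-1|\le|t|$,
$$|\mathcal R_S(w)-\mathcal R_S(w')|\le\|w-w'\|_m\max\{\|w\|_m,\|w'\|_m\}. \tag{5.5}$$

**Lemma 5.3.** Fix $S\in\mathbb R^m$, a subspace $E\subset\mathbb R^m$ of dimension at most two, and $\delta\in(0,1)$. Fix $u$ with
$$\|u\|\le\alpha,\qquad \max_q\|u_q\|^2\le2\alpha^2/s. \tag{5.6}$$
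Put $Z=M_u\xi$ and $\varphi=\mathbb Ee^{\mathrm iZ_0}$. With probability at least $1-C_0e^{-c_0\delta^2sL}$, where $C_0,c_0$ are absolute constants,

1. $\|\operatorname{Proj}_EZ\|_m\le\delta\alpha$;
2. $|\mathcal R_S(Z)-(\varphi-1)\operatorname{av}(e^{\mathrm iS})|\le\delta\alpha^2$;
3. $\big|\|Z\|_m^2-\mathbb E\|Z\|_m^2\big|\le\delta\alpha^2$.

*Proof.* We may assume $\alpha>0$. By the first inequality in (5.2), the norm of $M_u$, from the Euclidean norm to $\|\cdot\|_m$, is at most $b=\alpha\sqrt{2/(sL)}$. Item 1 follows from Hoeffding's inequality applied to an orthonormal basis of $E$.

Let $N$ be the real or imaginary part of $\mathcal R_S$. With respect to $\langle\cdot,\cdot\rangle_m$, its Hessian lies between $-I$ and $I$. Its value and gradient vanish at zero. Write $N=N_1-N_2$, where $N_2(w)=\frac12\|w\|_m^2$.

Each $N_i$ is convex, has Hessian at most $2I$, and satisfies $0\le N_i(w)\le\|w\|_m^2$. Evaluating $N_i\ge0$ at $w-\frac12\nabla N_i(w)$ gives $\|\nabla N_i\|_m^2\le4N_i$. So $\sqrt{N_i}$ is 1-Lipschitz.

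It follows that $\xi\mapsto\sqrt{N_i(M_u\xi)}$ is $b$-Lipschitz and has convex sublevel sets. By (5.4), its $L^2$ norm is at most $\sqrt2\alpha$. Lemma A.1 with $t=\delta\alpha/12$ gives
$$|N_i(Z)-\mathbb EN_i(Z)|\le\delta\alpha^2/4$$
with the required probability. This proves item 3. It also proves item 2, because the entries of $Z$ are centered and identically distributed, so that $\mathbb E\mathcal R_S(Z)=(\varphi-1)\operatorname{av}(e^{\mathrm iS})$. ∎

### 5.3 Combining the blocks

**Proposition 5.4.** Assume $\|\xi_0\|\le1$, and let $\rho\ge1$ and $\eta>0$. There are $C,c>0$, depending only on $p,\rho,\eta$, such that the following holds for $m\ge Cn\log n$. With probability at least $1-e^{-cm/n}$, all filters $x$ with $d=1$ and $\|x\|\le\rho$ satisfy
$$\big|\operatorname{av}(e^{\mathrm i\,x\circledast\xi})-\mathbb Ee^{\mathrm i(x\circledast\xi)_0}\big|\le\eta,\qquad \big|\|x\circledast\xi\|_m^2-\mathbb E\|x\circledast\xi\|_m^2\big|\le\eta.$$

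*Proof.* Let $\delta\in(0,1/2)$ be chosen at the end. Set $T=\lceil\delta^{-2}\rceil$ and $Q=Tn$. Choose an integer $R\ge2$ with
$$\frac2R\log\frac9\delta\le\frac{c_0\delta^2}4. \tag{5.7}$$
By enlarging $C$, we can make $L/\log Q$ exceed any prescribed function of $p,\rho,\delta$. In particular, (5.4) gives $\Lambda\le4$ outside an event of probability $Ce^{-cL}$.

**Step 1: a deterministic decomposition.** Given $x$, take $u$ from Lemma 5.2. Round each of its real coordinates toward zero to a multiple of $1/Q$. This changes $u$ by at most $\sqrt{2p/Q}$ and preserves $\|u\|\le\rho$.

Rank the bands by decreasing $\|u_q\|$, breaking ties by index. For $i\ge0$, *layer* $i$ consists of the ranks in $[R^i,R^{i+1})$. There is an $r\in\{0,\dots,T-1\}$ for which the layers with $i\equiv r\pmod T$ carry squared norm at most $\rho^2/T$. Take the least such $r$ and discard these layers.

Put $s_0=1$ and $s_j=R^{r+1+(j-1)T}$ for $j\ge1$. Let $J$ be the last index with $s_J\le Q$. The remaining bands form the blocks
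$$B_j=\{\text{bands with rank in }[s_j,\ s_{j+1}/R)\},\qquad 0\le j\le J,$$
where $B_0$ may be empty. Let $u^j$ be the restriction of $u$ to $B_j$.

Set $\alpha_0=\|u^0\|$. For $j\ge1$, let $\alpha_j$ be the norm of $u$ on the union of $B_j$ and the discarded layer just before it. That layer has at least $s_j/2$ bands, and each has a coefficient at least as large as any in $B_j$. We conclude that:

- $\sum_j\alpha_j^2\le\rho^2$, and $(u^j,\alpha_j,s_j)$ satisfies (5.6);
- the blocks before $B_j$ contain at most $s_j/R$ bands in total;
- every rank in $B_j$ is at most $R^Ts_j$.

Write $Z^j=M_{u^j}\xi$ and $\varphi_j=\mathbb Ee^{\mathrm iZ^j_0}$. When $\Lambda\le4$, Lemma 5.2 and (5.2) give
$$\|Z^j\|_m\le2\alpha_j,\qquad \Big\|x\circledast\xi-\sum_jZ^j\Big\|_m\le C_p\rho\delta. \tag{5.8}$$

**Step 2: a union bound over all possible earlier outputs.** For each set $B$ of bands, fix a $\delta$-net $\mathcal N_B$ of the ball of radius $4$ in $(V_B,\|\cdot\|_m)$. We choose it inside this ball, with at most $(9/\delta)^{2L|B|}$ points.

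A *state of size $s$* is a tuple $(B_j,u^j,\alpha_j,S)$ that arises from some $x$ and some $j$ with $s_j=s$, where
$$S\in\sum_{i<j}\alpha_i\mathcal N_{B_i}.$$
The collection of states is deterministic.

Given $s$, all the data $B_i,u^i,\alpha_i$ with $i\le j$ are determined by $r$ and the ordered list of the first $\min\{Q,R^Ts\}$ bands with their coefficients. Each item of this list has at most $Q(2\rho Q+1)^{2p}$ possible values. Given these data, $S$ has at most $(9/\delta)^{2Ls/R}$ possible values. The number of states of size $s$ is therefore at most
$$\exp\Big(C_{p,\rho}R^Ts\log Q+\frac{2Ls}R\log\frac9\delta\Big)\le\exp\big(c_0\delta^2sL/2\big),$$
by (5.7) and our choice of $L/\log Q$.

Apply Lemma 5.3 to every state, taking for $E$ the span of the projections of $\cos S$ and $\sin S$ onto $V_{B_j}$. Sum the failure probabilities over $s\ge1$. Outside an event of probability $Ce^{-c\delta^2L}$, items 1 and 2 hold for all states and $\Lambda\le4$. Fix a kernel with these properties.

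**Step 3: rounding with the favorable sign.** Fix $x$ and a complex number $\zeta$ with $|\zeta|=1$. We construct points $w^j\in\alpha_j\mathcal N_{B_j}$ successively. Put
$$S^j=\sum_{i<j}w^i,\qquad \Phi_j=\operatorname{Re}\Big[\zeta\operatorname{av}(e^{\mathrm iS^j})\prod_{i\ge j}\varphi_i\Big],\qquad \zeta_j=\zeta\prod_{i>j}\varphi_i.$$
Note that $|\zeta_j|\le1$. For any choice of $w^j\in V_{B_j}$,
$$\Phi_{j+1}-\Phi_j=\langle v,w^j\rangle_m+\operatorname{Re}\Big[\zeta_j\Big(\mathcal R_{S^j}(w^j)-(\varphi_j-1)\operatorname{av}(e^{\mathrm iS^j})\Big)\Big], \tag{5.9}$$
where $v$ is the projection of $\operatorname{Re}(\mathrm i\zeta_je^{\mathrm iS^j})$ onto $V_{B_j}$.

The tuple $(B_j,u^j,\alpha_j,S^j)$ is a state, and $v$ lies in its subspace $E$. Let $\bar v=v/\|v\|_m$, or $\bar v=0$ if $v=0$. Item 1 gives $\langle\bar v,Z^j\rangle_m\le\delta\alpha_j$.

The point $Z^j-2\delta\alpha_j\bar v$ lies in $V_{B_j}$ and has norm at most $4\alpha_j$. Choose $w^j\in\alpha_j\mathcal N_{B_j}$ within distance $\delta\alpha_j$ of it. Then
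$$\langle v,w^j\rangle_m\le0,\qquad \|w^j-Z^j\|_m\le3\delta\alpha_j.$$
By (5.5), replacing $w^j$ with $Z^j$ changes the remainder by at most $12\delta\alpha_j^2$. Item 2 and (5.9) now give
$$\Phi_{j+1}-\Phi_j\le13\delta\alpha_j^2.$$

Summing over $j$, we get $\Phi_{J+1}-\Phi_0\le13\delta\rho^2$. The subspaces $V_{B_j}$ are mutually orthogonal, so
$$\Big\|S^{J+1}-\sum_jZ^j\Big\|_m^2=\sum_j\|w^j-Z^j\|_m^2\le9\delta^2\rho^2.$$
Combining these bounds with (5.8), we obtain
$$\operatorname{Re}\Big[\zeta\Big(\operatorname{av}(e^{\mathrm i\,x\circledast\xi})-\prod_j\varphi_j\Big)\Big]\le C_p\rho^2\delta.$$
This holds for every $\zeta$, so the same bound holds for the modulus of the difference.

**Step 4: identifying the limit.** The product $\prod_j\varphi_j$ is a deterministic function of $x$, of modulus at most one. Taking expectations in the last bound gives
$$\Big|\mathbb Ee^{\mathrm i(x\circledast\xi)_0}-\prod_j\varphi_j\Big|\le C_p\rho^2\delta+Ce^{-c\delta^2L}.$$
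The first assertion follows when $\delta$ is small and $L$ is large.

**Step 5: second moments.** Apply item 3 of Lemma 5.3, with $s=1$ and $\alpha=\|u\|$, to each $u$ supported on a single band whose coefficient is a coordinate vector or a sum of two coordinate vectors. There are at most $C_pQ$ such vectors, so a union bound applies. Polarization and orthogonality of the bands give, for all $u$,
$$\big|\|M_u\xi\|_m^2-\mathbb E\|M_u\xi\|_m^2\big|\le C_p\delta\|u\|^2.$$
Lemma 5.2 transfers this bound to $x\circledast\xi$, using $\Lambda\le4$ for the empirical term and Lemma 5.1 for its expectation. The resulting error is at most $C_p\rho^2\delta$.

Finally, $L=m/(Tn)$, so after enlarging $C$ the total failure probability is at most $e^{-cm/n}$. ∎

### 5.4 Proof of Theorem 3.1(a)

**Bounded laws.** Rescale so that $\|\xi_0\|\le1$. The laws $\nu_X$ with $\|X\|\le1$ then have uniformly bounded fourth moments.

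Apply Proposition 5.4 to the filters $\theta^\top X$, where $\theta\in\mathbb R^d$ and $\|\theta\|\le\rho$. It shows that the characteristic functions of $\widehat\nu_X$ and $\nu_X$ differ by at most $\eta$ on the ball of radius $\rho$. It also shows that their second moments differ by at most $d\eta$. For suitable $\rho$ and $\eta$, Lemma A.2 gives $\mathbb P(D>\varepsilon/2)\le e^{-cm/n}$.

By (5.3), we have $D\le5\sqrt\Lambda+1$ with $Q=n$. Hence (5.4) gives $\mathbb ED^4\le C$. Cauchy–Schwarz then yields
$$\mathbb ED^2\le\varepsilon^2/4+Ce^{-cm/(2n)}\le\varepsilon^2.$$

**Finite variance.** By truncating and recentering, write $\xi_k=\xi_k'+\xi_k''$. Here both sequences are centered and i.i.d., $\xi_k'$ is bounded, and $\sigma^2=\mathbb E\|\xi_k''\|^2$ is as small as we wish. The triangle inequality for $W_2$ and (5.3) give
$$D(\xi)\le D(\xi')+5\sqrt{\Lambda(\xi'')}+\sigma.$$
By Lemma 5.1, the last two terms have $L^2$ norm at most $C\sigma$. Choose $\sigma$ first, and then apply the bounded case.

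**Gaussian laws.** For $\|X\|\le1$, Young's inequality gives $\|X\circledast w\|_m\le\sqrt{n/m}\,\|w\|$. Thus $D$ is a $\sqrt{n/m}$-Lipschitz function of $\xi$. We can arrange $\mathbb ED\le\varepsilon/2$, and Gaussian concentration gives the stated tail bound. ∎

### 5.5 Lower bounds

Let the $a_k$ be i.i.d. and centered, with $\mathbb E|a_0|^2=1$. Define
$$K_N=\max_{\omega\in\mathbb Z_N}\Big|\sum_{k=0}^{N-1}a_ke^{-2\pi\mathrm i\omega k/N}\Big|.$$
Applying $A^*$ to a unit Fourier vector gives
$$\|A\|^2\ge\frac nmK_m^2. \tag{5.10}$$

**Proof of Theorem 3.1(b).** We first show that, for large $n$,
$$\mathbb E\|A\|^2\ge m+cn\log n. \tag{5.11}$$
If $m<2n$, this follows from (5.10) and Lemma A.3.

If $m\ge2n$, let $A'$ be generated by the kernel $(a_0,\dots,a_{n-1},0,\dots,0)$. Then
$$\mathbb E[A^*A\mid A']=A'^*A'+(m-n)I.$$
The nonzero rows of $A'$ are the same as for cyclic length $2n$. At that length, (5.10) gives $\|A'\|^2\ge K_n^2/2$. Jensen's inequality and Lemma A.3 now prove (5.11).

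Choose a coordinate of $\xi_k$ with variance $\sigma^2>0$, and let $a_k$ be this coordinate divided by $\sigma$. Comparing root second moments gives $\|A\|/\sqrt m\le1+D/\sigma$. Hence
$$(\mathbb ED^2)^{1/2}\ge\sigma\Big(\sqrt{1+cn\log n/m}-1\Big),$$
which implies the claim. ∎

**Proof of Proposition 3.3.** If $|a_0|$ is constant, all coordinate vectors have the same measurements. If the centered law lies on a line, that line passes through zero. Then $x$ and $\bar x$ have the same measurements, and we may take $x=(1,\mathrm i,0,\dots,0)$.

For (b), compare signals with $z=0$. The upper Lipschitz constant is at least $\|A\|$, and the lower one is at most the column norm $\|a\|$. By (5.10), Lemma A.3 and the Paley–Zygmund inequality, $\|A\|^2\ge cn\log m$ with probability at least some $c'>0$. By Markov's inequality, $\|a\|^2\le2m/c'$ with probability at least $1-c'/2$. ∎

### 5.6 Proof of Theorem 3.2

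For a Hermitian $n\times n$ matrix $H$, put $q_H=\sum_{j,l}H_{jl}a_j\bar a_l$. Let $H^{\rm off}$ be $H$ with its diagonal set to zero. The following population estimate is analogous to the subgaussian estimates of [8, 9].

**Lemma 5.5.** Under the assumptions of Theorem 3.2, there is $\kappa_0\in(0,1]$, depending only on the law, such that $\mathbb E|q_H|\ge\kappa_0\|H^{\rm off}\|_F$. If $|a_0|$ is not constant, then $\mathbb E|q_H|\ge\kappa_0\|H\|_F$.

*Proof.* Fix a finite partition of $\mathbb C$. Let $u_j$ and $v_j$ be the conditional expectations of $a_j$ and $|a_j|^2$, given the cell containing $a_j$.

Since the law is not on a line, $|\mathbb Ea_0^2|<1$. We can therefore choose the partition so that $|\mathbb Eu_0^2|<\mathbb E|u_0|^2$. If $|a_0|$ is not constant, we can also arrange $\operatorname{Var}v_0>0$.

By Jensen's inequality, $\mathbb E|q_H|\ge\mathbb E|\tilde q|$, where
$$\tilde q=\sum_{j\ne l}H_{jl}u_j\bar u_l+\sum_jH_{jj}v_j.$$
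After centering, the terms belonging to different singletons and unordered pairs are orthogonal. Thus
$$\mathbb E\tilde q^2\ge\big[(\mathbb E|u_0|^2)^2-|\mathbb Eu_0^2|^2\big]\|H^{\rm off}\|_F^2+\operatorname{Var}(v_0)\sum_jH_{jj}^2.$$
Lemma A.4 completes the proof. ∎

Apply Theorem 3.1 with $p=d=5$ to
$$\xi_k=\big(a_k,\ g(a_k),\ \ell(a_k)-\mathbb E\ell(a_0)\big)\in\mathbb C^2\times\mathbb R.$$
We work on the event $D\le\varepsilon$, where $\varepsilon$ will be a small constant. This event has the required probability by Markov's inequality, or by the tail bound if the law is bounded.

On this event, $|\|Av\|_m-1|\le C\varepsilon$ for all unit vectors $v$. In particular, $\|A\|\le2\sqrt m$.

**Stability.** Write $H=zz^*-xx^*=\lambda_1v_1v_1^*+\lambda_2v_2v_2^*$ with $v_1,v_2$ orthonormal. Then
$$F(z)=\operatorname{av}\big|\lambda_1|Av_1|^2+\lambda_2|Av_2|^2\big|.$$
Couple the empirical law of $(Av_1,Av_2)$ to its population law. Cauchy–Schwarz gives
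$$\big|F(z)-\mathbb E|q_H|\big|\le C\varepsilon\|H\|_F\le\tfrac14\kappa_0\|H\|_F. \tag{5.12}$$
Also, $2\|H\|_F^2\ge(\|z\|^2+\|x\|^2)^2-4|x^*z|^2$. Factoring the right side yields
$$\|H\|_F\ge\tfrac12(\|z\|+\|x\|)\operatorname{dist}(z,x). \tag{5.13}$$
On the other hand, $F(z)\le2(\|z\|+\|x\|)\,\||Az|-|Ax|\|_m$. In case (a), these bounds and Lemma 5.5 give the lower bound in (3.2). The upper bound follows from $\|A\|\le2\sqrt m$.

**Local contraction.** The case $x=0$ is immediate, so by homogeneity assume $\|x\|=1$. Align the phase of $x$ so that $w=z-x$ has norm $\operatorname{dist}(z,x)$. Put $\kappa_1=\kappa_0/8$. We claim that
$$F(z)\ge\kappa_1\|w\|\qquad\text{whenever }\|w\|\le1/8.$$

In case (a), this follows from Lemma 5.5, (5.12) and (5.13). In case (b), take $\kappa\le1/16$. The diagonal of $H$ then has Euclidean norm at most
$$(2\|x\|_\infty+\|w\|)\|w\|\le\|w\|/4\le\|H\|_F/2.$$
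Hence $\|H^{\rm off}\|_F\ge\|H\|_F/2$, and the same three estimates prove the claim.

Suppose now that $0<\|w\|\le\kappa_1/16$. The identity $|Az|^2-|Ax|^2=2\operatorname{Re}(\overline{Az}\odot Aw)-|Aw|^2$ gives
$$\operatorname{Re}\big(w^*\partial F(z)\big)\ge F(z)-4\|w\|^2\ge\tfrac34F(z).$$
Moreover, $\|\partial F(z)\|\le8\|z\|\le16$. The next iterate $z^+$ therefore satisfies
$$\|z^+-x\|^2\le\|w\|^2-\frac{F(z)^2}{2\|\partial F(z)\|^2}\le\Big(1-\frac{\kappa_1^2}{512}\Big)\|w\|^2.$$
It remains to prove that $\operatorname{dist}(z^{(0)},x)\le\kappa_1/16$.

**Initialization.** For a unit vector $v$, put
$$U=\sum_tx_ta_t,\qquad V=\sum_tv_tg(a_t),\qquad Z=\sum_t|v_t|^2\ell(a_t).$$
The variable $Z$ is bounded, and every fixed moment of $V$ is bounded, uniformly in $n$ and $v$.

By (2.2), we have $\mathbb E|U|^2\overline{g(a_j)}g(a_l)=x_j\bar x_l$ for $j\ne l$. In case (a), (2.3) gives $\mathbb E|U|^2h(a_j)=|x_j|^2$. Consequently,
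$$\mathbb E|U|^2(|V|^2+Z)=v^*Y_0v,$$
where $Y_0=xx^*$ in case (a) and $Y_0=(xx^*)^{\rm off}$ in case (b).

We first bound the effect of truncation. Split $a_t$ into a bounded centered part and a centered part of variance $\sigma^2$, and split $U=U'+U''$ accordingly. Then
$$(|U|^2-\tau)_+\le2|U''|^2+|U'|^4/\tau.$$
In the expansion of $\mathbb E|U''|^2|V|^2$, only the three pairings and the terms with four equal indices survive. Each of these four sums is at most $\sigma^2\|g\|_\infty^2$ in modulus. Hence
$$\mathbb E(|U|^2-\tau)_+\big||V|^2+Z\big|\le C\sigma^2+C_\sigma/\tau.$$
For any fixed $\delta>0$, we make this at most $\delta$ by choosing first $\sigma$ and then $\tau$.

Let $(\widehat U,\widehat V,\widehat Z)$ be the corresponding three outputs at a uniformly random row, and put $\phi_\tau(u)=\min\{|u|^2,\tau\}$. Then $v^*Yv$ is the mean of $\phi_\tau(\widehat U/\lambda)(|\widehat V|^2+\widehat Z)$.

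Since $D\le\varepsilon$ and $|\lambda-1|\le C\varepsilon$, we can couple $(\widehat U/\lambda,\widehat V,\widehat Z)$ to $(U,V,Z)$ at $L^2$ distance at most $C\varepsilon$. The two integrands differ by at most
$$\tau\big||\widehat V|^2+\widehat Z-|V|^2-Z\big|+2\sqrt\tau\,\big|\widehat U/\lambda-U\big|\,\big||V|^2+Z\big|.$$
By Cauchy–Schwarz, this has mean at most $C\tau\varepsilon$, which is at most $\delta$ for small $\varepsilon$.

These bounds are uniform in $x$ and $v$, so $\|Y-Y_0\|\le2\delta$. Taking $\kappa^2\le\delta$, we obtain $\|Y-xx^*\|\le3\delta$ in both cases. It follows that $|\tilde z^*x|^2\ge1-6\delta$, and thus
$$\operatorname{dist}(z^{(0)},x)\le\sqrt{12\delta}+C\varepsilon.$$
This is at most $\kappa_1/16$ for small $\delta$ and $\varepsilon$. ∎

### 5.7 Proof of Theorem 3.4

Apply Theorem 3.1 with $p=2$ and $d=8$, and work on the event $D\le\varepsilon$. We may decrease $t_0$, since this only strengthens the statement. Assume $\|x\|=1$. For $z\ne0$, align the phase of $x$ so that $x^*z\ge0$, and write
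$$\hat z=z/\|z\|,\qquad t=x^*\hat z=\cos\vartheta,\qquad s=\sin\vartheta\le\operatorname{dist}(z,x).$$

**The population step.** Let $\Psi(z)=z-\mathbb E\nabla f(z)$. This is the real gradient of $z\mapsto\mathbb E|(Ax)_0||(Az)_0|$, which equals $\|z\|\Gamma(t)$ by Lemma A.5. Therefore
$$\Psi(z)=\Gamma(t)\hat z+\Gamma'(t)(x-t\hat z).$$
The series in Lemma A.5 gives
$$\pi t/8\le\Gamma'\le1/2,\qquad 1/2\le\Gamma-t\Gamma'\le\pi/4,\qquad \max\{t,\pi/4\}\le\Gamma\le1.$$
In particular $\|\Psi(z)\|\ge\pi/4$, while Cauchy–Schwarz gives $\|\Psi(z)\|\le1$.

For $t>0$, the angle $\vartheta'$ between $\Psi(z)$ and $x$ satisfies
$$\tan\vartheta'=\frac{(\Gamma-t\Gamma')s}{\Gamma'+(\Gamma-t\Gamma')t}\le\frac23\tan\vartheta. \tag{5.14}$$
If $t\ge0.8$, then $0\le\Gamma-t\le1-t\le s/3$ and $\Gamma'\ge0.314$. In this range,
$$\|\Psi(z)-x\|=\sqrt{(\Gamma-t)^2+(1-\Gamma')^2s^2}\le0.77s. \tag{5.15}$$

**The empirical step.** We claim that, with $\delta=C\sqrt\varepsilon$,
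$$\|z-\nabla f(z)-\Psi(z)\|\le\delta\operatorname{dist}(z,x). \tag{5.16}$$
We may assume $w=z-x\ne0$. Entrywise,
$$|Az|-|Ax|=\int_0^1\operatorname{Re}\Big(\overline{\operatorname{ph}(A(x+\sigma w))}\odot Aw\Big)\,d\sigma.$$
Thus, for a unit vector $v$, the number $v^*\nabla f(z)/\|w\|$ is an average over $\sigma$ of empirical means of
$$\psi(U)=\operatorname{Re}\big(\overline{\operatorname{ph}(U_1)}\,U_2\big)\operatorname{ph}(U_3)\,\overline{U_4}.$$
Here $U_1,\dots,U_4$ are the outputs for the unit vectors in the directions $x+\sigma w$, $w$, $z$ and $v$.

Couple the empirical vector $U$ to its Gaussian counterpart $U'$, so that $\Delta=\|U-U'\|$ has $L^2$ norm at most $C\varepsilon$. We have
$$|\operatorname{ph}(u)-\operatorname{ph}(u')|\le2\min\{1,|u-u'|/|u'|\}\le2\big(|u-u'|/|u'|\big)^{1/2}.$$
It follows that
$$|\psi(U)-\psi(U')|\le\Delta(\|U\|+\|U'\|)+2\Delta^{1/2}\|U'\|^2\big(|U_1'|^{-1/2}+|U_3'|^{-1/2}\big).$$
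A standard complex Gaussian has $\mathbb E|U_i'|^{-1}<\infty$. By Cauchy–Schwarz and Hölder's inequality with exponents $4,4,2$, the right side has mean at most $C\sqrt\varepsilon$. This proves (5.16).

**Proof of (a).** Take $\delta$ small. If $0<\|z\|\le2$, the next iterate lies within $3\delta$ of $\Psi(z)$. It is therefore nonzero and has norm at most $2$. By (5.14), its angle is at most
$$\arctan\big(\tfrac23\tan\vartheta\big)+6\delta.$$
While $t_0\le t<0.8$, the angle thus decreases by a fixed positive amount. After a number of steps bounded in terms of $t_0$, we have $t\ge0.8$.

By (5.15), the following iterate has distance at most $0.77\cdot0.6+3\delta\le0.6$. From then on $s\le0.6$, and (5.15)–(5.16) contract the distance by the factor $0.77+\delta\le0.8$.

**Proof of (b).** Let $z$ be a local minimizer with $\operatorname{dist}(z,x)>0$. It is nonzero, since $f(\sigma x)=(1-\sigma)^2f(0)$ for $\sigma\ge0$ and $f(0)>0$. Convexity of the modulus gives
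$$f(z+w)\le f(z)+\operatorname{Re}\big(w^*\nabla f(z)\big)+\tfrac12\|Aw\|_m^2$$
for all $w$. Hence $\nabla f(z)=0$, and (5.16) implies $\|z\|\le2$.

Since $z$ is a fixed point, part (a) forces $t<t_0$. For small $t_0$ and $\delta$, (5.16) then gives $\|z\|\le\Gamma(t)+3\delta\le0.8$.

Consider the bounded Lipschitz function
$$\psi_K(u,v)=\frac{\min\{|u|,K\}^3}{\max\{|v|,1/K\}}.$$
For independent standard complex Gaussians, its mean tends to $\mathbb E|U|^3\,\mathbb E|V|^{-1}=3\pi/4>2.3$ as $K\to\infty$. Fix $K$ for which this mean exceeds $2.2$. By continuity in the correlation, small enough $t_0$ and $\varepsilon$ ensure
$$\operatorname{av}\psi_K(Ax,A\hat z)\ge2,\qquad \|y\|_m^2\le1.1.$$

As $\sigma\downarrow0$, the average of $|u+\sigma e^{\mathrm i\phi}v|$ over $\phi$ is $|u|+\sigma^2|v|^2/(4|u|)+o(\sigma^2)$ if $u\ne0$. It equals $\sigma|v|$ if $u=0$. Applying this to each row, we obtain
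$$\frac1{2\pi}\int_0^{2\pi}f(z+\sigma e^{\mathrm i\phi}x)\,d\phi-f(z)\le\sigma^2\Big(\frac{\|y\|_m^2}2-\frac{\operatorname{av}\psi_K(Ax,A\hat z)}{4\|z\|}\Big)+o(\sigma^2).$$
The coefficient of $\sigma^2$ is at most $0.55-0.625<0$. This contradicts local minimality. ∎

## Appendix A. Elementary Tools and Results

**Lemma A.1 (Talagrand [21]).** Let $\xi_1,\dots,\xi_m$ be independent random vectors in the unit ball of $\mathbb R^p$. Let $\psi\ge0$ be a $b$-Lipschitz function on $\mathbb R^{mp}$ with convex sublevel sets. Then, with absolute constants,
$$\mathbb P\big(|\psi(\xi)-(\mathbb E\psi(\xi)^2)^{1/2}|>t\big)\le Ce^{-ct^2/b^2}.$$

*Proof.* Talagrand's convex distance inequality states that $\mathbb P(K)\,\mathbb P(d_T(\xi,K)\ge t)\le e^{-t^2/4}$. Since each coordinate ranges over a set of diameter at most $2$, the Euclidean distance from $\xi$ to the convex hull of $K$ is at most $2d_T(\xi,K)$. Applying this to sublevel sets gives concentration about a median. The median differs from the $L^2$ norm by at most $Cb$. ∎

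**Lemma A.2.** For all $d,M,\varepsilon$, there is $\eta>0$ with the following property. Let $\nu,\nu'$ be laws on $\mathbb R^d$, where $\nu$ has fourth moment at most $M$. Suppose that their second moments differ by at most $\eta$, and that their characteristic functions differ by at most $\eta$ on the ball of radius $1/\eta$. Then $W_2(\nu,\nu')\le\varepsilon$.

*Proof.* Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments [24, Chapter 6]. Suppose there were counterexamples $(\nu_i,\nu_i')$ with $\eta_i\to0$. By the fourth moment bound, a subsequence of $\nu_i$ converges in $W_2$. Along it, $\nu_i'$ converges weakly to the same limit by Lévy's theorem, and its second moments converge too. Thus $W_2(\nu_i,\nu_i')\to0$, a contradiction. ∎

**Lemma A.3.** For $K_N$ as in Section 5.5 and all large $N$,
$$\mathbb EK_N\ge c\,\mathbb E|a_0|\sqrt{N\log N},\qquad \mathbb EK_N^2\le CN\log N.$$

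*Proof.* These are Salem–Zygmund bounds. The upper bound follows from symmetrization, Hoeffding's inequality and a union bound.

For the lower bound, symmetrization, the contraction principle and Jensen's inequality reduce the problem to random signs, with a factor $\mathbb E|a_0|/4$. Sudakov minoration for signs [22, Section 4.5] states that $M$ vectors $v_i\in[-1,1]^N$ at mutual distance at least $\Delta$ satisfy
$$\mathbb E\max_i|\langle\epsilon,v_i\rangle|\ge c\min\{\Delta\sqrt{\log M},\Delta^2\}.$$
Apply it to the vectors $(\cos(2\pi\omega k/N))_k$ with $0<\omega<N/2$, for which $\Delta=\sqrt N$. ∎

**Lemma A.4 ([23, Section 10.3]).** On any power of a fixed finite probability space, a sum $q$ of functions of at most two coordinates satisfies $\|q\|_{L^2}\le C\|q\|_{L^1}$. The constant depends only on the underlying space.

**Lemma A.5 (Envelope correlation [25, Chapter 9]).** If $U,V$ are jointly circular standard complex Gaussians with $|\mathbb EU\bar V|=t$, then
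$$\mathbb E|U||V|=\Gamma(t):=\frac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;t^2\big)=\frac\pi4\sum_{j\ge0}\binom{1/2}{j}^2t^{2j}.$$
Gauss's summation formula gives $\Gamma(1)=1$ and $\Gamma'(1)=1/2$.
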